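# A Short Accuracy Proof for Bayesian Program Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Towards a simpler analysis of solver-based sampling, we revisit the main theorem of Ellis, Solar-Lezama and Tenenbaum, which bounds the KL divergence between a posterior over programs and the output of their algorithm PROGRAMSAMPLE. We write the output as the posterior reweighted by a single function, and bound the covariance of that function with its reciprocal. This gives a short, self-contained proof of the theorem with its stated constant, which the original derivation does not quite reach. The same lines bound the $\chi^2$ divergence.

## 1 Introduction

Sampling from a posterior over programs is a natural way to handle ambiguous examples. PROGRAMSAMPLE [1] does this with a SAT solver, combining an embedding of the program space [2], random parity constraints [3], and a rejection step. Its main guarantee, Proposition 3 of [1], says that the output is close to the posterior in KL divergence. In this work we give a simpler proof of that guarantee.

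### 1.1 Motivation and problem statement

Consider a nonempty set $X\subseteq\{0,1\}^n$ of programs consistent with some data. Each $x\in X$ has a description length $|x|\in\mathbb N$, and $x_*$ denotes a shortest program. The posterior is $p(x)\propto 2^{-|x|}$. All logarithms are base 2.

The sampler has two integer parameters $d,K\ge 0$. It uses $d$ auxiliary bits to embed $X$ in a set $E$, which it thins with $K$ random constraints. Its output distribution is written $Ar$; Section 2 gives the definitions. The problem is to prove

$$D(p\,\|\,Ar)<\log\left(1+\frac{1+2^{-\gamma}}{1+2^{\Delta}}\right),\qquad \Delta=\log|E|-K,\quad \gamma=d-\log|X|-|x_*|. \tag{1}$$

We make no assumption on the signs of $\Delta$ and $\gamma$.

### 1.2 Analytical contribution

The argument in [1], the only earlier one we know of, splits the divergence into a pointwise term and a ratio of two acceptance probabilities. It bounds the two parts separately, the second by a constrained maximization over proposal distributions, and then recombines them. We replace the splitting, maximization and recombination by one covariance identity. Jensen's inequality is the only outside result we use.

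The shorter route also loses less. The calculation in [1] establishes (1) only with $2^\Delta$ in place of $1+2^\Delta$ (Section 3), whereas ours gives (1) as stated.

## 2 The sampling algorithm

**The embedding.** Give each program the weight $w(x)=2^{d-|x|}$, and let

$$E=\{(x,y)\in X\times\{0,1\}^d \;:\; y_j=1\text{ for all } j\le\min(|x|,d)\}.$$

Program $x$ has $\max(1,w(x))$ copies in $E$. So a uniform element of $E$ is a copy of $x$ with probability

$$q(x)=\frac{\max(1,w(x))}{|E|}.$$

**The random projections.** Draw a binary $K\times(n+d)$ matrix $h$ and a vector $b\in\{0,1\}^K$, uniformly and independently. The *survivors* are

$$S=\{e\in E: he\equiv b \pmod 2\}.$$

If $S$ is empty, the attempt fails. Otherwise the sampler picks a uniform survivor. Let $r(x)$ be the probability that an attempt picks a copy of $x$, so that $\sum_x r(x)\le 1$.

**The rejection step.** The picked program is accepted with probability $A(x)=\min(1,w(x))$. Independent attempts are made until one is accepted. The output therefore has distribution $Ar(x)\propto A(x)r(x)$.

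### 2.1 Bounding the quality of the samples

Since $\min(1,w)\max(1,w)=w$, we have $A(x)q(x)\propto p(x)$. All of the error thus comes from the ratio of $r$ to $q$. Set

$$\mu=2^\Delta=|E|2^{-K},\qquad s=\frac1{1+\mu},\qquad t(x)=\frac{r(x)}{\mu\, q(x)}.$$

The output is then the posterior reweighted by $t$:

$$Ar(x)=\frac{p(x)\,t(x)}{\mathbb E_p[t]}. \tag{2}$$

With this scaling, $t(x)$ is the chance that a copy of $x$ is picked given that it survives, averaged over the copies. A survivor has fewer than $\mu$ rivals in expectation, which gives the following bounds. Both of our proofs appear in full in the supplement below.

**Proposition 1.** *For every $x\in X$, we have $s<t(x)\le 1$.*

By (2), the divergence $\chi^2(p\,\|\,Ar)=\sum_x p(x)^2/Ar(x)-1$ equals $\mathbb E_p[t]\,\mathbb E_p[1/t]-1$, which is minus the covariance of $t$ and $1/t$. This is small because $t$ barely exceeds its floor $s$ on average, while $1/t$ varies by less than $\mu$. That observation yields the main result.

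**Proposition 2.** *The output of PROGRAMSAMPLE satisfies*

$$D(p\,\|\,Ar)\le\log\bigl(1+\chi^2(p\,\|\,Ar)\bigr)<\log\left(1+\frac{1+2^{-\gamma}}{1+2^{\Delta}}\right).$$

Algorithm 1 of [1] chooses $d$ and $K$ from an upper estimate of $|X|$ and a lower estimate of $|E|$. Whenever these estimates are valid, $\gamma$ and $\Delta$ are at least the values the user requested. The bound decreases in both, so it then holds at the requested values too.

## 3 Comparison with the original bound

The derivation in the supplement of [1] arrives, in its Eq. (16), at the upper bound

$$\log\left(\frac1{1+2^{-\Delta}}+\frac{1+2^{-\gamma}}{1+2^\Delta}\right)+\log(1+2^{-\Delta})=\log\left(1+\frac{1+2^{-\gamma}}{2^\Delta}\right).$$

Its last step passes from this to (1) as a weakening. But the bound in (1) is strictly smaller, so that step is not justified. At $\Delta=3$ and $\gamma=4$, for example, the derived bound is $\log(1+17/128)$ and the stated one is $\log(1+17/144)$.

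The facts about $r$ used there are $r\ge cq$, with $c=\mu/(1+\mu)$, and $\sum_x r(x)\le1$. These do not suffice, even when every proposal is accepted. To see this, take

$$A\equiv1,\qquad p=q=(1-\varepsilon,\ \varepsilon),\qquad r=\bigl(c(1-\varepsilon),\ 1-c(1-\varepsilon)\bigr).$$

Both facts hold, yet as $\varepsilon\to0$ the divergence tends to $\log(1+2^{-\Delta})$. This exceeds the bound in (1) whenever $\gamma>\Delta$.

The sampler cannot produce such an $r$ for small $\varepsilon$, because an element has to survive in order to be picked. That is the inequality $t\le1$, and it is the only additional fact about the sampler that our proof uses.

## 4 Discussion

### 4.1 Related work

Picking a uniform survivor of random parity constraints is the XORSample′ scheme of Gomes, Sabharwal and Selman [3]. The embedding follows Ermon, Gomes, Sabharwal and Selman [2]. The cutoff $d$, the rejection correction and the statement (1) are due to Ellis, Solar-Lezama and Tenenbaum [1].

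We keep two elementary estimates from this line of work and prove them again. The lower bound in our Proposition 1 is the Jensen argument of [1, Proposition 2], which goes back to [3]. Our inequality (3) is the counting estimate behind [1, Proposition 1]. Our simplification lies in how the theorem is deduced from them.

The inequality $D\le\log(1+\chi^2)$ is standard; see [4]. Bounding $\mathbb E[t]\,\mathbb E[1/t]$ through the range of $t$ is the idea of Kantorovich's inequality. Our covariance step is a direct proof of a slightly weakened Bhatia–Davis variance bound [5] for the ratio $p/Ar$. Binette [6] gives optimal bounds of this kind for general $f$-divergences.

### 4.2 Limitations of the approach

The argument concerns accuracy alone and does not address the cost of solver calls. We do not claim that the constant in (1) is optimal.

### 4.3 Future work

The proof needs only that each element survives with probability $2^{-K}$, and each pair with probability at most $2^{-2K}$. Sparse parity constraints can violate the second condition, so it would be useful to know how much of the bound they retain.

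---

# Supplement

## 1 Proofs

Recall that $\mu=2^\Delta=|E|2^{-K}$, $s=1/(1+\mu)$ and $t=r/(\mu q)$.

**Proposition 1.** *For every $x\in X$, we have $s<t(x)\le 1$.*

*Proof.* Fix $e\in E$. Since $b$ is uniform, $e$ survives with probability $2^{-K}$, independently of $h$. Given that it does, another element $e'$ survives exactly when $h(e'-e)\equiv0$, which has probability $2^{-K}$. Hence

$$\mathbb E\bigl[\,|S| \bigm| e\in S\,\bigr]=1+(|E|-1)2^{-K}<1+\mu.$$

Jensen's inequality and $|S|\ge1$ now give

$$s<\mathbb E\bigl[\,1/|S| \bigm| e\in S\,\bigr]\le1.$$

The probability of picking $e$ is $2^{-K}$ times this expectation. Summing over the $|E|\,q(x)$ copies of $x$ gives $s\mu q(x)<r(x)\le\mu q(x)$. $\square$

**Proposition 2.** *The output of PROGRAMSAMPLE satisfies*

$$D(p\,\|\,Ar)\le\log\bigl(1+\chi^2(p\,\|\,Ar)\bigr)<\log\left(1+\frac{1+2^{-\gamma}}{1+2^{\Delta}}\right).$$

*Proof.* The first inequality is Jensen's: $\mathbb E_p[\log(p/Ar)]\le\log\mathbb E_p[p/Ar]$.

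The total weight $W=\sum_x w(x)$ is at least $w(x_*)=2^\gamma|X|$. So $|E|\le W+|X|\le(1+2^{-\gamma})W$, and

$$p=\frac wW\le\frac{|E|}{W}\,q\le(1+2^{-\gamma})\,q. \tag{3}$$

By Proposition 1, $t-s$ is positive and $1\le 1/t<1+\mu$. Starting from (2),

$$
\begin{aligned}
\chi^2(p\,\|\,Ar)=\mathbb E_p[t]\,\mathbb E_p[1/t]-1
&=\mathbb E_p\Bigl[(t-s)\bigl(\mathbb E_p[1/t]-1/t\bigr)\Bigr] &&\text{second factor has mean } 0\\
&<\mu\,\mathbb E_p[t-s] &&\text{second factor is below }\mu\\
&\le(1+2^{-\gamma})\,\mu\,\mathbb E_q[t-s] &&\text{by (3)}\\
&\le(1+2^{-\gamma})(1-\mu s) &&\mu\,\mathbb E_q[t]=\textstyle\sum_x r(x)\le1.
\end{aligned}
$$

Finally, $1-\mu s=1/(1+2^\Delta)$. $\square$
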